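# LOCALLY OPTIMAL QUANTIZERS OF WELL-CONDITIONED GAUSSIAN STIMULI ATTAIN THE SHANNON BOUND IN HIGH DIMENSION, AFTER ENTROPY CODING

Claude

*Autonomous unpublished manuscript*

The local minima of the quadratic distortion are studied when the stimuli are Gaussian vectors of large dimension $d$. Assume that the covariance has a bounded condition number and that the number $n$ of prototypes is at most exponential in $d$. Then the entropy of *every* local minimum exceeds Shannon's rate–distortion function, taken at its distortion, by $o(d)$ only. When the stimuli are standard Gaussian, $n\to\infty$ and $\log n=o(d)$, no entropy coding is needed: every local minimum explains a variance $(2+o(1))\log n$, as a global minimum does, and each of its cells has probability at least $n^{-1-o(1)}$. Finally, for fixed $d$ and $n$, the competitive learning vector quantization (CLVQ) algorithm with small constant gain is shown to spend most of its time near quantizers that satisfy these bounds.

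*Key words and phrases.* Vector quantization, $k$-means, local minima, rate–distortion function, log-concavity, stochastic gradient.

## Introduction and main definitions

Vector quantization replaces a distribution $\mu$ on $\mathbb R^d$ by $n$ prototypes $x=(x_1,\dots,x_n)$, chosen to reduce the distortion

$$D(x):=\int\rho(\omega)^2\,\mu(d\omega),\qquad \rho(\omega):=\min_{1\le i\le n}|\omega-x_i| .$$

Shannon's theorem [17] gives the least possible distortion in high dimension, and its proof uses random codebooks. In practice, codebooks are computed by descent methods, such as Lloyd's algorithm or the CLVQ algorithm. Since $D$ is not convex, the most one can expect from these methods is a local minimum. The question is how much is lost.

This paper shows that, for high-dimensional Gaussian stimuli, nothing is lost at first order in two regimes. The first is that of well-conditioned covariances and bounded rates, the rate being measured by the entropy of the cells. The second is that of white stimuli and low rates, the rate being measured by $\log n$.

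*Mathematical setting.* Throughout, $n\ge2$ and $\mu=\mathcal N(0,\Sigma)$ has density $f$, with

$$\Sigma=\operatorname{diag}(\sigma_1^2,\dots,\sigma_d^2),\qquad 0<\alpha\le\sigma_k^2\le1 .$$

Any nondegenerate Gaussian law has this form after a similarity. The stimuli are *white* if $\Sigma=\mathrm{Id}$, and we then take $\alpha=1$.

Let $\mathcal D$ be the set of $n$-tuples with pairwise distinct components. For $x\in\mathcal D$, let $V_i$ be the closed Voronoi cell of $x_i$ and set

$$F_{ij}:=V_i\cap V_j,\qquad p_i:=\mu(V_i),\qquad \mu_i:=\mu(\cdot\mid V_i),\qquad H(x):=\sum_ip_i\log\frac1{p_i}.$$

The entropy $H\le\log n$ is the mean code length, in nats, of the quantizer followed by an ideal lossless coder.

The potential $E:=D/2$ is of class $C^2$ on $\mathcal D$ (see [13], [10]). With $dS$ the $(d-1)$-dimensional measure,

$$\nabla_iE=\int_{V_i}(x_i-\omega)\,\mu(d\omega),\qquad 
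\nabla^2_{ii}E=p_i\,\mathrm{Id}-\sum_{j\ne i}\int_{F_{ij}}\frac{(\omega-x_i)^{\otimes2}}{|x_j-x_i|}\,f\,dS. \tag{1}$$

**DEFINITION 1.** A quantizer $x\in\mathcal D$ is *stationary* if $\nabla E(x)=0$. It is *stable* if, moreover, $\nabla^2E(x)$ is nonnegative.

Every local minimum is stable. Indeed it belongs to $\mathcal D$, since moving one of two equal prototypes strictly decreases $D$.

The *rate–distortion function* $R$ of $\mu$ is given by reverse water-filling. For $0<\theta\le1$ and $w_k:=\min(\theta,\sigma_k^2)$,

$$R\Big(\sum_kw_k\Big)=\frac12\sum_k\log\frac{\sigma_k^2}{w_k}. \tag{2}$$

Every quantizer satisfies $H\ge R(D)$ (see [5]). For white stimuli this reads $D\ge d\,e^{-2H/d}$.

The *CLVQ algorithm with constant gain* $\varepsilon\in(0,1)$ is driven by i.i.d. stimuli $\omega^t$ with law $\mu$. At time $t+1$, the component $X_i^t$ nearest to $\omega^{t+1}$ is replaced by $(1-\varepsilon)X_i^t+\varepsilon\omega^{t+1}$. The other components are left unchanged.

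*Existing results.* In dimension one, a log-concave density has a single stationary quantizer up to order (Kieffer [8], Trushkin [18]). Uniqueness fails when $d\ge2$. For compactly supported stimuli, Bouton and Pagès [3] proved that the invariant measures of the CLVQ algorithm concentrate on its equilibria as $\varepsilon\to0$. They conjectured that only attracting equilibria with distinct components are charged, and they proposed annealing as a way to reach optimal quantizers. Their paper is the starting point of this one.

Previous work on the local minima themselves is mostly structural. Luschgy and Pagès [11] extend basic properties of global minima to local ones. Qian, Zhang and Chen [15] describe the local minima of well-separated mixtures, which can be arbitrarily bad. Agrell and Allen [1] show that locally optimal *lattices* have a white quantization error. Lederman et al. [9] show that Lloyd's algorithm has a profusion of bad fixed points on finite samples in high dimension. We know of no earlier result that places all local minima near the Shannon bound.

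Our approach associates an inverse temperature $\lambda_i$ with each cell. Prékopa's theorem shows that $\mu_i$ almost minimizes a free energy at this temperature, while stability bounds $\lambda_i$ from above. There is a precedent for soft assignments: in Rose's approach to rate–distortion theory [16], a prototype splits when the variance of its cluster exceeds an imposed temperature. Here the assignments are hard, and the temperature comes from the geometry of the cell.

Section 1 establishes the two inequalities on which everything rests. Section 2 is devoted to the Shannon bound, and Section 3 to low fixed rates. Section 4 deals with the algorithm.

*Notation and classical tools.* The letters $K$ and $c$ denote positive constants that may change from line to line. They are absolute unless otherwise stated. We write $h$ for differential entropy and $\mathrm{KL}$ for relative entropy. The vector $Z$ is standard Gaussian and independent of everything else. We set $\psi(s):=s-1-\log s\ge(1-\sqrt s)^2$. Besides the maximum entropy property of Gaussian laws, we use the following facts.

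- **(A)** The marginals of a log-concave function are log-concave [14].
- **(B)** If $V$ is convex and $\mu(V)>0$, then $\mu(\cdot\mid V)$ has covariance at most $\Sigma$. Under this law, a 1-Lipschitz function $F$ has variance at most $1$, and $\mathbb P(F\le\mathbb EF-s)\le e^{-s^2/2}$ for $s\geq 0$ (see [4], [2]).
- **(C)** For $F\ge0$ and any probability $Q$, $\ \log\int e^{-F}d\mu\ge-\int F\,dQ-\mathrm{KL}(Q|\mu)$.
- **(D)** For independent $Y,Y'$ in $\mathbb R^d$ with finite entropies and variances, $e^{2h(Y+Y')/d}\ge e^{2h(Y)/d}+e^{2h(Y')/d}$ (see [5]).
- **(E)** If $Y'_k=c_kY_k+(1-c_k^2)^{1/2}Z_k$ for every $k$, then $\mathrm{KL}(Y'|Z)\le(\max_kc_k^2)\,\mathrm{KL}(Y|Z)$. This is the entropy decay of the Ornstein–Uhlenbeck semigroup [2], combined with data processing.

## 1. Two inequalities for the cells of a stable quantizer

### 1.1. The boundary measure

Let $x$ be stationary and fix an index $i$. Write $\mathbb E_i$ for the expectation under $\mu_i$ and $y:=\omega-x_i$, so that $\mathbb E_iy=0$. On $F_{ij}$ set $u:=x_j-x_i$. There we have

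$$y\cdot u=|u|^2/2,\qquad |u|\le2|y| .$$

Define a measure $m_i$ on $\partial V_i$, and its total mass $\lambda_i$, by

$$m_i:=\frac{f\,dS}{p_i\,|u|},\qquad \lambda_i:=m_i(\partial V_i).$$

By (1), a stable quantizer satisfies

$$\int y\otimes y\;dm_i\le\mathrm{Id},\qquad\text{hence}\qquad\int|y|^2\,dm_i\le d. \tag{3}$$

This is the only consequence of stability that will be used.

For a Lipschitz vector field $\zeta$, the divergence theorem on $V_i$ gives

$$\int\zeta\cdot u\;dm_i=\mathbb E_i\big[\operatorname{div}\zeta-\zeta\cdot\Sigma^{-1}\omega\big]. \tag{4}$$

Taking $\zeta$ constant, and then $\zeta=y$, yields $\int u\,dm_i=-\Sigma^{-1}x_i$ and $\int|u|^2dm_i\le2d$. By the Cauchy–Schwarz inequality,

$$|x_i|^2\le2d\lambda_i. \tag{5}$$

Let $I$ denote the index of the cell containing $\omega\sim\mu$. Since $x_I=\mathbb E[\omega\mid I]$,

$$\mathbb E|x_I|^2=\operatorname{tr}\Sigma-D,\qquad \mathbb E\,e^{|x_I|^2/4}\le2^{d/2}. \tag{6}$$

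Finally, if a set $\mathcal B$ of indices has total probability $q$, the concavity of the logarithm gives

$$\sum_{i\in\mathcal B}p_i\log\frac1{p_i}\le q\log n+1. \tag{7}$$

### 1.2. A variational inequality

Set

$$g_i(\omega):=\tfrac12\big(|\omega-x_i|^2-\rho(\omega)^2\big)=\max_{1\le j\le n}\Big((x_j-x_i)\cdot y-\tfrac12|x_j-x_i|^2\Big).$$

This function is convex and nonnegative, and it vanishes exactly on $V_i$.

**LEMMA 1.** *Let $x$ be stationary and $\beta>\lambda_i$. For every $z\in\mathbb R^d$,*

$$\int e^{-\beta g_i(\omega+z)}\mu(d\omega)\le\frac{\beta}{\beta-\lambda_i}\;p_i\,e^{z\cdot\Sigma^{-1}x_i}. \tag{8}$$

*Consequently, for every probability $Q$ on $\mathbb R^d$,*

$$\log\frac1{p_i}\le\mathrm{KL}(Q|\mu)+\beta\int g_i\,dQ+\log\frac\beta{\beta-\lambda_i}. \tag{9}$$

**PROOF.** For $s\in\mathbb R$, let

$$V_i(s):=\big\{\omega:\ (x_j-x_i)\cdot y\le\tfrac12|x_j-x_i|^2+s\ \text{ for all }j\ne i\big\},$$

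and let $M(z,s):=\mu(V_i(s)-z)$. The set $\{(\omega,z,s):\omega+z\in V_i(s)\}$ is convex, so $\log M$ is concave by (A). It is finite near $(0,0)$.

At $(0,0)$, the gradient of $\log M$ in $z$ is $\mathbb E_i\Sigma^{-1}\omega=\Sigma^{-1}x_i$. The hyperplanes defining $V_i$ are distinct, and each moves with normal speed $1/|u|$ as $s$ varies. So the derivative in $s$ is $\lambda_i$. A concave function that has partial derivatives at an interior point of its domain lies below the corresponding tangent plane. Hence

$$M(z,s)\le p_i\exp\big(z\cdot\Sigma^{-1}x_i+\lambda_is\big).$$

Since $V_i(s)=\{g_i\le s\}$ for $s\ge0$, the left-hand side of (8) equals $\int_0^\infty\beta e^{-\beta s}M(z,s)\,ds$. This proves (8). Taking $z=0$ and using (C) gives (9). □

**REMARK.** For $Q=\mu_i$, the first two terms on the right of (9) add up to $\log(1/p_i)$. So $\mu_i$ minimizes this free energy up to the logarithmic term.

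### 1.3. Bounding the inverse temperature

To deduce a bound on $\lambda_i$ from (3), we must know that $|y|$ is rarely small under $m_i$. The next lemma transfers this information from the interior of the cell.

**LEMMA 2.** *Let $x$ be stable and let $r>0$ satisfy $\delta:=\mu_i(|y|\le r)\le\frac14$. Set $B:=d+r(1+|x_i|)/\alpha$ and $\ell:=\frac12\min_{j\ne i}|x_j-x_i|$. Then the following hold.*

(a) $\ell\ge r/(24B)$.

(b) *For every nonnegative symmetric matrix $A$ and every $s>0$, with $|y|_A:=(y\cdot Ay)^{1/2}$,*

$$2\ell^2\,m_i(|y|_A\le s)\le\mathbb E_i\big[(d+|y\cdot\Sigma^{-1}x_i|)\,\mathbf 1_{\{|y|_A\le s\}}\big].$$

(c) $r^2\lambda_i\le d+288B^3\delta$.

**PROOF.** (a) Let $e$ be the unit vector pointing from $x_i$ to a nearest other prototype. Under $\mu_i$, the variable $\ell-y\cdot e$ is nonnegative and has mean $\ell$. Thus $\mu_i(y\cdot e>-\ell)\ge\frac12$. Apply (4) to

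$$\zeta:=\frac{(y\cdot e+\ell)_+}{2\ell}\,\min(|y|,r)\;e .$$

On $V_i$ the fraction lies in $[0,1]$. So the left-hand side of (4) is at most $2\int|y|^2dm_i\le2d$. On the right-hand side, by (B),

$$\mathbb E_i\operatorname{div}\zeta\ge\frac r{2\ell}\Big(\frac12-\delta\Big)-1\ge\frac r{8\ell}-1,\qquad
\mathbb E_i|\zeta\cdot\Sigma^{-1}\omega|\le\frac{r(1+|x_i|)}\alpha .$$

Hence $r/(8\ell)\le3B$.

(b) Apply (4) to $\zeta:=\chi(|y|_A)\,y$, where $\chi$ is Lipschitz, nonnegative, nonincreasing, compactly supported and equal to $1$ on $[0,s]$. (The derivatives of this field grow at most linearly, so (4) still holds.) On $\partial V_i$ we have $\zeta\cdot u\ge2\ell^2\chi$. Inside $V_i$ we have $\operatorname{div}\zeta\le d\chi$ and $-\zeta\cdot\Sigma^{-1}\omega\le\chi\,|y\cdot\Sigma^{-1}x_i|$. Let $\chi$ decrease to $\mathbf 1_{[0,s]}$.

(c) By (3), $r^2m_i(|y|>r)\le d$. By (a) and (b), $r^2m_i(|y|\le r)\le r^2B\delta/(2\ell^2)\le288B^3\delta$. □

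## 2. Stable quantizers and the Shannon bound

### 2.1. The main result

**THEOREM 1.** *Let $x$ be a stable quantizer, for instance a local minimum, with distortion $D$ and entropy $H$.*

(a) *If the stimuli are white, then for all $d$ and $n$,*

$$0\le\sqrt D-\sqrt d\,e^{-H/d}\le K\sqrt L,\qquad L:=1+\log(d+\log n).$$

(b) *If $\alpha\,\mathrm{Id}\le\Sigma\le\mathrm{Id}$, $d\ge2$ and $\log n\le d/\alpha$, then*

$$0\le H-R(D)\le K_\alpha\,d^{3/4}(\log d)^{1/4},$$

*where $K_\alpha$ depends only on $\alpha$.*

**REMARKS.** (a) At a bounded rate $(\log n)/d$, the two terms compared in assertion (a) are of order $\sqrt d$, while their difference is $O(\sqrt{\log d})$.

(b) Stationarity is not enough. For white stimuli, the $2^d$ points $(\pm\sqrt{2/\pi},\dots,\pm\sqrt{2/\pi})$ form a stationary quantizer with $D=(1-2/\pi)d$. The Shannon bound at this entropy is $d/4$.

(c) The proof of (b) shows that a typical cell is within relative entropy $o(d)$ of a Gaussian law with variances $\min(\theta,\sigma_k^2)$. So local minimality alone forces reverse water-filling.

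The lower bounds are Shannon's converse. For the upper bounds, we use in (9) the image of $\mu_i$ under a small random perturbation that preserves $\mu$. The unknown function $\rho$ then disappears from the average over the cells.

### 2.2. Proof of Theorem 1 for white stimuli

We may assume that $D\ge K_0L$ for a large absolute constant $K_0$, since the claim is trivial otherwise. Then $\eta:=\sqrt{L/D}$ is small, and $L\le D\le d$.

*Step 1. A common temperature.* Let $r:=\mathbb E\rho-\sqrt{8L}$. By (B),

$$\sqrt D-4\sqrt L\le r\le\sqrt d,\qquad\mu(\rho\le r)\le e^{-4L}.$$

Call $i$ *good* if $\mu_i(|y|\le r)\le d^{-3}/4$ and $|x_i|^2\le8d$. By Markov's inequality and (6), the other indices have total probability at most $4d^3e^{-4L}+e^{-d}\le5e^{-L}$. By (7), they contribute at most $6$ to $H$.

For a good index, Lemma 2(c) applies with $B\le Kd$ and gives $r^2\lambda_i\le d+K_1$. Set $\beta:=(d+K_1+1)/r^2$. Then

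$$\beta\le(1+K\eta)\frac dD,\qquad\log\frac\beta{\beta-\lambda_i}\le KL .$$

*Step 2. Perturbation of the stimulus.* For $0<t<1$, let $\omega':=\sqrt{1-t}\,\omega+\sqrt t\,Z$, and let $Q_i$ be the law of $\omega'$ given $I=i$. Since $\omega'$ has law $\mu$, we have $\mathbb E\rho(\omega')^2=D$. Therefore, by (6),

$$\sum_ip_i\int g_i\,dQ_i=\tfrac12\big(\mathbb E|\omega'-x_I|^2-D\big)=(1-\sqrt{1-t})(d-D).$$

Also $\sum_ip_i\,\mathrm{KL}(Q_i|\mu)=h(\mu)-h(\omega'|I)$ and $H=h(\mu)-h(\omega|I)$.

Multiply (9), with $Q=Q_i$, by $p_i$ and sum over the good indices. The terms omitted on the right are nonnegative, so

$$h(\omega'|I)-h(\omega|I)\le\beta(1-\sqrt{1-t})(d-D)+KL. \tag{10}$$

*Step 3. Entropy power.* Let $N:=e^{-2H/d}$, so that $h(\omega|I)=\frac d2\log(2\pi eN)$. Apply (D) in each cell, and then Jensen's inequality to the convex function $s\mapsto\log((1-t)e^s+t)$. This gives

$$h(\omega'|I)-h(\omega|I)\ge\frac d2\log\big(1+t(N^{-1}-1)\big).$$

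Choose $t:=\tau D/d$ with $\tau:=\sqrt{L/d}\le\eta$. As $2(1-\sqrt{1-t})\le t+t^2$, inequality (10) yields

$$\log\big(1+t(N^{-1}-1)\big)\le\tau(1-D/d)+K\eta\tau .$$

Since $e^s-1\le s+s^2$ on $[0,1]$, we get $t(N^{-1}-1)\le\tau(1-D/d)+K\eta\tau$, that is, $D\le dN(1+K\eta)$. As $dN\le D$, it follows that $\sqrt D\le\sqrt{dN}+K\sqrt L$. □

### 2.3. Proof of Theorem 1 for a general covariance

In this subsection the constants may depend on $\alpha$. Since $H\le d/\alpha$, we may assume that $d$ is large. The bound $h(\mu)-H\le\frac d2\log(2\pi eD/d)$ shows that $D\ge cd$.

*Step 1. The water level of a cell.* Call $i$ *good* if $|x_i|^2\le4d$ and $\mu_i(|y|\le\sqrt D/2)\le d^{-3}$. By (B), (6) and Markov's inequality, the other indices have total probability at most $e^{-cd}$. We write $\sum'$ for a sum over the good indices.

For a good index, Lemma 2 with $r=\sqrt D/2$ gives $\ell^2\ge c/d$ and $\lambda_i\le K$. Set

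$$\beta_i:=\max(\lambda_i,1)+\frac1d,\qquad\theta_i:=\frac1{\beta_i}\in[c,1],$$

$$w_{ik}:=\min(\theta_i,\sigma_k^2),\qquad s_{ik}:=\mathbb E_iy_k^2\le\sigma_k^2 .$$

We claim that

$$\sum_k(w_{ik}-s_{ik})\Big(\frac{\theta_i}{w_{ik}^2}-\frac1{\sigma_k^2}\Big)\ge-K\sqrt{d\log d}. \tag{11}$$

The terms with $\sigma_k^2\le\theta_i$ are nonnegative. The others add up to $\theta_i\operatorname{tr}A-\mathbb E_i|y|_A^2$, where $A$ is diagonal with entries $(\theta_i^{-1}-\sigma_k^{-2})_+\le K$. If $\lambda_i\le1$, these entries are at most $1/d$ and (11) is clear.

Suppose that $\lambda_i>1$. Let $s:=(\mathbb E_i|y|_A^2)^{1/2}-K_2\sqrt{\log d}$, with $K_2$ large. We may assume that $s>0$. By (B), $\mu_i(|y|_A\le s)\le d^{-8}$. Lemma 2(b) and the Cauchy–Schwarz inequality then give $m_i(|y|_A\le s)\le Kd^{-2}$. By (3), $\int|y|_A^2\,dm_i\le\operatorname{tr}A$. Since $s^2\le Kd$, we obtain $\lambda_is^2\le\operatorname{tr}A+K$. Hence

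$$\mathbb E_i|y|_A^2\le\lambda_i^{-1}\operatorname{tr}A+K\sqrt{d\log d}.$$

As $\lambda_i^{-1}\le\theta_i+1/d$, this proves (11).

*Step 2. Upper bound on the entropy production.* Let $t:=\sqrt{(\log d)/d}$ and $c_k:=(1-t/\sigma_k^2)^{1/2}$. Set $\omega'_k:=c_k\omega_k+\sqrt t\,Z_k$, so that $\omega'$ has law $\mu$. Let $Q_i$ be the law of $\omega'$ given $I=i$. As in Section 2.2,

$$\sum_ip_i\int g_i\,dQ_i=\sum_k(1-c_k)\,\mathbb E\,x_{I,k}^2\le\frac t2\,{\sum_i}'p_i\sum_k\Big(1-\frac{s_{ik}}{\sigma_k^2}\Big)+Kt^2d .$$

Since $\log(1/p_i)=\mathrm{KL}(\mu_i|\mu)$,

$$\log\frac1{p_i}-\mathrm{KL}(Q_i|\mu)=h(Q_i)-h(\mu_i)+\frac t2\,\mathbb E_i\sum_k\frac{\omega_k^2-\sigma_k^2}{\sigma_k^4}.$$

The last sum has $L^1(\mu)$ norm at most $K\sqrt d$. Use (9) with $\beta=\beta_i$ and $Q=Q_i$, multiply by $p_i\theta_i$ and sum. We get

$${\sum_i}'p_i\Big[\theta_i\big(h(Q_i)-h(\mu_i)\big)-\frac t2\sum_k\Big(1-\frac{s_{ik}}{\sigma_k^2}\Big)\Big]\le K\log d. \tag{12}$$

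*Step 3. Lower bound on the entropy production.* Let $\Delta_i:=\mathrm{KL}\big(\mu_i\,|\,\mathcal N(x_i,\operatorname{diag}(w_{ik}))\big)$. Then

$$h(\mu_i)=\frac12\sum_k\Big(\log(2\pi w_{ik})+\frac{s_{ik}}{w_{ik}}\Big)-\Delta_i. \tag{13}$$

Apply the perturbation to both $\mu_i$ and this Gaussian law. Formula (13) then holds for $Q_i$, with

$$w'_{ik}:=c_k^2w_{ik}+t,\qquad s'_{ik}:=c_k^2s_{ik}+t,$$

and with the relative entropy $\Delta_i'$ of the two perturbed laws. We have $c_k^2w_{ik}/w'_{ik}\le1/(1+t)$. After standardizing the coordinates, (E) gives $\Delta_i-\Delta_i'\ge t\Delta_i/2$.

Drop the indices for a moment. Uniformly in $i$ and $k$,

$$\log\frac{w'}w+\frac{s'}{w'}-\frac sw=t\Big(\frac1w-\frac1{\sigma^2}+\frac{w-s}{w^2}\Big)+O(t^2).$$

Since $w$ equals $\theta$ or $\sigma^2$, we have $\theta(1/w-1/\sigma^2)=1-w/\sigma^2$. So the bracket in (12) is at least

$$\frac t2\Big[\theta_i\Delta_i+\sum_k(w_{ik}-s_{ik})\Big(\frac{\theta_i}{w_{ik}^2}-\frac1{\sigma_k^2}\Big)\Big]-Kt^2d .$$

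Together with (11) and (12), this yields

$${\sum_i}'p_i\Delta_i\le K\sqrt{d\log d}. \tag{14}$$

*Step 4. Conclusion.* We have $h(\mu_i)\le\frac12\sum_k\log(2\pi es_{ik})$. So (13) gives

$$2\Delta_i\ge\sum_k\psi(s_{ik}/w_{ik})\ge\sum_k(\sqrt{s_{ik}}-\sqrt{w_{ik}})^2,$$

and hence $\sum_k|s_{ik}-w_{ik}|\le K\sqrt{d\Delta_i}$.

The slope of $R$ at level $\theta$ is $-1/(2\theta)$, so $R$ is $K$-Lipschitz on $[cd,\operatorname{tr}\Sigma]$. Note that $\sum_ks_{ik}=\mathbb E_i\rho^2$. By (2) and (13), every good index satisfies

$$h(\mu)-h(\mu_i)\le R(D)+K\Big(\Delta_i+\sqrt{d\Delta_i}+|\mathbb E_i\rho^2-D|\Big).$$

By (B), $\mathbb E|\rho^2-D|\le K\sqrt d$. For the other indices, use $h(\mu)-h(\mu_i)\le\log(1/p_i)+d/2$ and (7); their total contribution is bounded. Since $H=\sum_ip_i(h(\mu)-h(\mu_i))$, the theorem follows from (14) and the Cauchy–Schwarz inequality. □

## 3. About fixed-rate optimality

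### 3.1. The main result at low rates

Theorem 1 leaves one possible defect. Most prototypes might almost never win, so that $H$ is much smaller than $\log n$. We now rule this out for white stimuli at low rates.

In this regime $D$ is close to $d$, and the meaningful quantity is the explained variance $d-D$. Let $\varphi(\omega):=\max_j(x_j\cdot\omega-|x_j|^2/2)$. Since $\mathbb E\,e^{\varphi(Z)}\le n$, every $n$-tuple satisfies

$$d-D=2\,\mathbb E\varphi(Z)\le2\log n. \tag{15}$$

**THEOREM 2.** *There are absolute constants $c_0,K>0$ with the following property. Assume that the stimuli are white and that $\log n\le c_0d$. Set $\eta:=\sqrt{\log(nd)/d}$. Then every stable quantizer satisfies*

$$d-D\ge2(1-K\eta)\log n-2\log\log n-K,\qquad\min_ip_i\ge\frac{n^{-1-K\eta}}{K\log n}.$$

**COROLLARY 1.** *For white stimuli, if $n\to\infty$ and $\log n=o(d)$, then*

$$\inf_{x\ \mathrm{stable}}\ \frac{d-D(x)}{d-\min D}\longrightarrow1 .$$

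The corollary follows from Theorem 2 and (15).

**REMARK.** Stability is again essential. An optimal scalar quantizer placed on a coordinate axis is stationary, and it has $d-D<1$ for every $n$.

### 3.2. Proof of Theorem 2

As $n\ge2$, taking $c_0$ small makes $d$ large and $\eta$ small. Fix *any* index $i$, and set

$$J:=\mathrm{KL}\big(\mu_i\,|\,\mathcal N(x_i,\mathrm{Id})\big)=\log\frac1{p_i}-\frac{|x_i|^2}2\ \ge0 .$$

Let $0<s\le1$ and $Q:=\mathcal N(x_i,s\,\mathrm{Id})$. The argument for (15) gives $\int g_i\,dQ\le s\log n$. Also $\mathrm{KL}(Q|\mu)=|x_i|^2/2+\frac d2\psi(s)$, and $\psi(s)\le\log(1/s)$. So (9), with $\beta=2\lambda_i$, gives

$$J\le\frac d2\log\frac1s+2\lambda_is\log n+\log2. \tag{16}$$

*Step 1. We have $\lambda_i<M:=e^7$.* Suppose not, and let $r^2:=2d/\lambda_i$. By (5), $r|x_i|\le2d$. So $B\le4d$ in Lemma 2, and assertion (c) of that lemma forces $\delta:=\mu_i(|y|\le r)\ge1/(Kd^2)$.

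The unit ball has volume at most $(2\pi e/d)^{d/2}$. Hence

$$p_i\delta\le\mu\big(|\omega-x_i|\le r\big)\le e^{-|x_i|^2/2+2d}\,(er^2/d)^{d/2},$$

which implies

$$J\ge\frac d2\log\frac{\lambda_i}{2e^5}-\log(Kd^2).$$

Comparing with (16) for $s=M/\lambda_i$, we get

$$\frac d2\log\frac{e^2}2\le2M\log n+\log(2Kd^2).$$

This is false when $c_0$ is small enough.

*Step 2. We have $\lambda_i\le1+K_3\eta$.* By Step 1 and (16) with $s=1$, $J\le K\log n$. The maximum entropy property gives $J\ge\frac d2\psi(\mathbb E_i|y|^2/d)$. Therefore

$$\sqrt d-\sqrt{2J}\le(\mathbb E_i|y|^2)^{1/2}\le\sqrt d .$$

Take $r:=\mathbb E_i|y|-\sqrt{6\log d}$. By (B), $(1-K\eta)\sqrt d\le r\le\sqrt d$ and $\mu_i(|y|\le r)\le d^{-3}$. By (5) and Step 1, $B\le Kd$. Lemma 2(c) yields $\lambda_i\le(d+K)/r^2\le1+K_3\eta$.

*Step 3. A lower bound on $p_i$.* Let $\beta:=1+K_3\eta+1/(10+\log n)$. We may assume that $\beta\le6/5$. Use (8) with $z=-\beta x_i$. Since $g_i(\omega)=\varphi(\omega)-x_i\cdot\omega+|x_i|^2/2$, the Gaussian translation formula shows that its left-hand side equals

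$$e^{-(\beta^2+\beta)|x_i|^2/2}\;\mathbb E\,e^{-\beta\varphi(Z)} .$$

By Jensen's inequality and (15), the expectation is at least $e^{-\beta(d-D)/2}$. Thus (8) becomes

$$\log\frac1{p_i}\le\frac\beta2(d-D)+\beta(\beta-1)\frac{|x_i|^2}2+\log\frac\beta{\beta-\lambda_i}.$$

Now $|x_i|^2/2\le\log(1/p_i)$, because $J\ge0$. Since $\beta(\beta-1)<\frac14$, the middle term can be moved to the left. Using (15) once more, we obtain

$$\log\frac1{p_i}\le\frac{d-D}2+K\eta\log n+\log\log n+K .$$

Some index has $p_i\le1/n$, which proves the first assertion. The second follows from (15). □

## 4. Asymptotic behavior of the CLVQ algorithm when $\varepsilon\to0$

### 4.1. The limiting occupation measures

In this section $d$, $n$, $\Sigma$ and the starting point $X^0\in\mathcal D$ are fixed, and the constants may depend on them. The chain stays in $\mathcal D$ (see [3]). Let $\nu_{\varepsilon,T}$ be the law of $X^S$, where $S$ is uniform on $\{0,\dots,T-1\}$ and independent of the stimuli.

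**THEOREM 3.** *Let $\varepsilon\to0$ along a sequence, with $T=T(\varepsilon)\ge\varepsilon^{-2}$. Then the measures $\nu_{\varepsilon,T}$ are tight, and each of their weak limits is carried by the stable quantizers.*

**COROLLARY 2.** *Under the assumptions of Theorem 1 or Theorem 2, the corresponding inequalities hold for $X^S$, with any larger constant, with probability tending to $1$ as $\varepsilon\to0$.*

The corollary follows from the continuity of $D$, $H$ and the $p_i$ on $\mathcal D$.

Theorem 3 is a second-order version, for Gaussian stimuli, of the conjecture of [3]. The avoidance of unstable equilibria is a classical phenomenon (Pemantle [12], Fort and Pagès [6]). We include a proof because the state space is unbounded, $E$ is singular outside $\mathcal D$, and the equilibria need not be isolated.

### 4.2. Proof of Theorem 3

*Step 1. Tightness.* Let $q(z):=z\cdot\Sigma^{-1}z$, and set

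$$W(x):=\sum_ie^{q(x_i)/4},\qquad\Phi(x):=\sum_ip_i(x)\,e^{q(x_i)/4}.$$

By the convexity of $e^{q/4}$,

$$\mathbb E[W(X^{t+1})\mid X^t]\le W(X^t)+\varepsilon\big(2^{d/2}-\Phi(X^t)\big).$$

Summing over $t$ gives $\int\Phi\,d\nu_{\varepsilon,T}\le K$.

It remains to check that $\Phi(x)\to\infty$ as $|x|\to\infty$. Along a subsequence, each component is either bounded or tends to infinity. Among the latter, let $z$ minimize $q$. Eventually the unit ball centered at $3z/5$ is covered by the cells of the unbounded components. Hence

$$\Phi(x)\ge c\exp\big(\tfrac14q(z)-\tfrac9{50}q(z)-K|z|\big)\longrightarrow\infty .$$

*Step 2. The gradient is small.* Keeping the old cells shows that $E(x+v)\le E(x)+\nabla E(x)\cdot v+|v|^2/2$. Therefore

$$\mathbb E[E(X^{t+1})\mid X^t]\le E(X^t)-\varepsilon|\nabla E(X^t)|^2+\varepsilon^2E(X^t).$$

Since $E\le K\Phi$ and $T\ge\varepsilon^{-2}$,

$$\int|\nabla E|^2\,d\nu_{\varepsilon,T}\le K\varepsilon. \tag{17}$$

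Pass to a subsequence with weak limit $\nu^0$. By (17), $\nu^0$ gives no mass to an open set $U$ such that $\inf_{U\cap\mathcal D}|\nabla E|>0$. Every nonstationary point of $\mathcal D$ has such a neighborhood.

So does every point $x^*\notin\mathcal D$. Indeed, consider a maximal cluster of at least two equal components of $x^*$. For $x\in\mathcal D$ close to $x^*$, some index $i$ of this cluster has $p_i\ge c$. Let $j$ be another index of the cluster, and let $e$ be the unit vector from $x_i$ to $x_j$. On $V_i$ we have $(x_i-\omega)\cdot e\ge-|x_i-x_j|/2$, so

$$\nabla_iE\cdot e\ge\int_{V_i}|(x_i-\omega)\cdot e|\,\mu(d\omega)-|x_i-x_j|\ge cp_i^2-|x_i-x_j| .$$

The last step uses that the one-dimensional marginals of $\mu$ have uniformly bounded densities. Thus $\nu^0$ is carried by the stationary quantizers.

*Step 3. Unstable points.* Let $U$ be an open ball with closure in $\mathcal D$, on which the least eigenvalue of $\nabla^2E$ is at most $-\kappa_0<0$. It suffices to show that $\nu_{\varepsilon,T}(U)\to0$.

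Set $Y^t:=X^{S+t}$, fix $\tau\ge1$ and let $N:=\lfloor\tau/\varepsilon\rfloor$. For small $\varepsilon$ and $t\le N$, the law of $Y^t$ is at most $2\nu_{\varepsilon,2T}$. Hence

$$\mathbb E|\nabla E(Y^t)|^2\le K\varepsilon,\qquad\mathbb E\,E(Y^t)\le K, \tag{18}$$

with $K$ independent of $\tau$. Write $Y^{t+1}=Y^t-\varepsilon\nabla E(Y^t)+\varepsilon\xi^{t+1}$, where the $\xi^t$ are martingale differences. By (18) and Doob's inequality, $\max_{t\le N}|Y^t-Y^0|=O_{\mathbb P}(\sqrt\varepsilon)$.

We work on the event $\{Y^0\in U\}$. Let $-\kappa$ be the least eigenvalue of $\nabla^2E(Y^0)$, and let $v$ be a measurable choice of unit eigenvector. Set

$$a_t:=v\cdot\nabla E(Y^0)-\kappa\,v\cdot(Y^t-Y^0).$$

Since $E$ is $C^2$ near $\overline U$, we have $v\cdot\nabla E(Y^t)=a_t+o_{\mathbb P}(\sqrt\varepsilon)$, uniformly for $t\le N$. Moreover,

$$a_{t+1}=a_t+\varepsilon\kappa\,v\cdot\nabla E(Y^t)-\varepsilon\kappa\,v\cdot\xi^{t+1}.$$

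Solving this recursion gives

$$v\cdot\nabla E(Y^N)=(1+\varepsilon\kappa)^N\big(a_0-\sqrt\varepsilon\,\mathcal M\big)+o_{\mathbb P}(\sqrt\varepsilon),\qquad
\mathcal M:=\kappa\sqrt\varepsilon\sum_{t=1}^{N}\frac{v\cdot\xi^t}{(1+\varepsilon\kappa)^t}.$$

Given the past, with $Y^t=x$, the variance of $v\cdot\xi^{t+1}$ is $\Gamma(x,v):=\operatorname{Var}\big(v_I\cdot(\omega-x_I)\big)$. This function is continuous and positive for $x\in\mathcal D$ and $|v|=1$. The conditional fourth moments are locally bounded.

The martingale central limit theorem [7] therefore applies conditionally on $Y^0$. The conditional distribution function of $\mathcal M$ is uniformly close, in probability, to that of a centered Gaussian variable with variance

$$\tfrac12\kappa\,(1-e^{-2\kappa\tau})\,\Gamma(Y^0,v)\ge c,$$

where $c$ does not depend on $\tau$. As $a_0$ is a function of $Y^0$, we get, for every $b>0$,

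$$\limsup_{\varepsilon\to0}\mathbb P\big(Y^0\in U,\ |\nabla E(Y^N)|\le b\sqrt\varepsilon\big)\le Kb\,e^{-\kappa_0\tau}.$$

By (18), $\limsup\nu_{\varepsilon,T}(U)\le Kb\,e^{-\kappa_0\tau}+K/b^2$. Let $\tau\to\infty$, and then $b\to\infty$. □

**PROVISIONAL REMARKS.** We have not proved fixed-rate optimality when $(\log n)/d$ tends to a positive limit. By Theorem 1, it is equivalent to $H=\log n-o(d)$. Theorem 2 only gives this up to a relative error that vanishes with the rate. Also, Theorem 3 does not say how small $\varepsilon$ must be in terms of $d$ and $n$.

## Conclusion

In dimension one, log-concavity makes every local minimum of the distortion global. For high-dimensional Gaussian stimuli, log-concavity gives a substitute for this uniqueness. For well-conditioned covariances and bounded rates, every local minimum is asymptotically optimal for its entropy. For white stimuli and vanishing rates, it is asymptotically optimal for its number of prototypes. In these regimes the plain CLVQ algorithm with a small enough constant gain already reaches first-order optimality, without annealing. Positive fixed rates and non-Gaussian stimuli remain open.

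## REFERENCES

[1] AGRELL, E. and ALLEN, B. (2022). On the best lattice quantizers. arXiv:2202.09605.

[2] BAKRY, D., GENTIL, I. and LEDOUX, M. (2014). *Analysis and Geometry of Markov Diffusion Operators*. Springer, Cham.

[3] BOUTON, C. and PAGÈS, G. (1997). About the multidimensional competitive learning vector quantization algorithm with constant gain. *Ann. Appl. Probab.* **7** 679–710.

[4] BRASCAMP, H. J. and LIEB, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *J. Funct. Anal.* **22** 366–389.

[5] COVER, T. M. and THOMAS, J. A. (2006). *Elements of Information Theory*, 2nd ed. Wiley, Hoboken.

[6] FORT, J. C. and PAGÈS, G. (1999). Asymptotic behavior of a Markovian stochastic algorithm with constant step. *SIAM J. Control Optim.* **37** 1456–1482.

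[7] HALL, P. and HEYDE, C. C. (1980). *Martingale Limit Theory and Its Application*. Academic Press, New York.

[8] KIEFFER, J. C. (1982). Exponential rate of convergence for Lloyd's method I. *IEEE Trans. Inform. Theory* **28** 205–210.

[9] LEDERMAN, R. R., SILVA-SÁNCHEZ, D., CHEN, Z., MORDANT, G., BALANOV, A. and BENDORY, T. (2026). The catastrophic failure of the $k$-means algorithm in high dimensions, and how Hartigan's algorithm avoids it. arXiv:2602.09936.

[10] LIU, Y. and PAGÈS, G. (2018). Convergence rate of optimal quantization grids and application to empirical measure. arXiv:1811.08351.

[11] LUSCHGY, H. and PAGÈS, G. (2025). Locally optimal functional quantization. arXiv:2504.08681.

[12] PEMANTLE, R. (1990). Nonconvergence to unstable points in urn models and stochastic approximations. *Ann. Probab.* **18** 698–712.

[13] POLLARD, D. (1982). A central limit theorem for $k$-means clustering. *Ann. Probab.* **10** 919–926.

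[14] PRÉKOPA, A. (1973). On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* **34** 335–343.

[15] QIAN, W., ZHANG, Y. and CHEN, Y. (2020). Structures of spurious local minima in $k$-means. arXiv:2002.06694.

[16] ROSE, K. (1994). A mapping approach to rate-distortion computation and analysis. *IEEE Trans. Inform. Theory* **40** 1939–1952.

[17] SHANNON, C. E. (1959). Coding theorems for a discrete source with a fidelity criterion. *IRE Nat. Conv. Rec.*, Part 4, 142–163.

[18] TRUSHKIN, A. V. (1982). Sufficient conditions for uniqueness of a locally optimal quantizer for a class of convex error weighting functions. *IEEE Trans. Inform. Theory* **28** 187–198.
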